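# THE BIAS OF THE MAXIMUM LIKELIHOOD ORIENTATION OF A SPATIAL PATTERN

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^k$, $k\ge2$, which decreases away from its mode along each of $k$ unknown orthogonal axes. Sager (1982) mentioned that the axes might be found by searching for the rotation with the greatest nonparametric likelihood. In this paper the outcome of that search is determined. We assume that $\log f$ has bounded continuous second and third derivatives, decreases at least quadratically along the axes, and has distinct principal curvatures at the mode. The search runs over a sufficiently fine nonrandom grid of polynomial size. Then the error in the estimated center and axes, divided by $\theta_n$, converges almost surely to a nonrandom limit. Here $\theta_n$ has exact order $n^{-1/8}(\log n)^{3/16}$ in the plane and $n^{-1/(4k)}$ for $k\ge3$. The limit solves an explicit variational problem. It is zero under mirror symmetry, but nonzero for an open dense set of such densities. A kernel estimate of the axes has error $O((\log n/n)^{2/7})$ in every dimension.

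*AMS subject classification.* Primary 62G07, secondary 62G20, 60F15.

*Key words and phrases.* Density estimation, isopleth, σ-lattice, orthounimodality, profile likelihood, lower layers, Poisson process.

**1. Introduction.** A statistician who maps a density under a shape restriction must decide what shapes the isopleths may have, and also how those shapes are to be laid on the map. Sager (1982), building on Robertson (1967), expressed the first decision as a σ-lattice $\mathscr L$ of admissible modal regions. He proved that the maximum likelihood estimate (mle) remains consistent when $\mathscr L$ is moved to a consistently estimated location and orientation. In his Example 4.4 he mentioned choosing the orientation by maximizing the likelihood, and warned only that this would be costly to compute. We ask where such a search ends.

DEFINITION 1. A function is *orthounimodal* if, within each open orthant, it is nonincreasing in each of $|x_1|,\dots,|x_k|$.

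The name is that of Devroye (1997). Apart from their values on the coordinate hyperplanes, these are the $\mathscr L$-measurable functions of Sager's example.

DEFINITION 2. A *frame* is a pair $e=(A,b)$, with $A$ a skew-symmetric matrix and $b\in\mathbb R^k$. It determines the rigid motion $\tau_ex=\exp(A)x+b$. The *profile likelihood* is
$$\Lambda_n(e)=n^{-1}\sum_{j=1}^n\log\frac{\hat g(\tau_e^{-1}X_j)}{f(X_j)},$$
where $\hat g$ is the orthounimodal mle computed from the points $\tau_e^{-1}X_j$. The denominator does not depend on $e$.

Let $e=0$ be the correct frame. Two effects compete in $\Lambda_n$. A wrong frame fits the population less well, but the loss is only of order $|e|^5$. The mle also fits the noise, and gains about $n^{-1/k}$ by doing so. This gain depends on the angles at which the isopleths meet the axes, and its derivative with respect to a rotation is usually not zero. The likelihood therefore turns away from the truth, toward frames in which overfitting is easier, until $|e|^4$ is about $n^{-1/k}$. Theorem 3.8 makes this precise under Assumption 2.1. The direction of the error is determined by $f$, and sampling variation is asymptotically negligible beside it.

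For known axes, rates for estimating such densities were studied by Polonik (1998), Biau and Devroye (2003), and Gao and Wellner (2007). Han, Wang, Chatterjee and Samworth (2019) and Han (2021) obtained rates for the corresponding regression problem. Shoung and Zhang (2001) and Balabdaoui, Rufibach and Wellner (2009) treated shape-restricted estimates of a univariate mode. Unknown axes occur in the independent component models of Samworth and Yuan (2012) and Lepski and Rebelles (2020), and in the homothetic model of Xu and Samworth (2021). We know of no earlier rate or limit for the orientation in Sager's model. That a large nuisance parameter can distort a likelihood has been understood since Neyman and Scott (1948); see also Birgé and Massart (1993).

The dependence of the gain on the frame is smaller than the gain itself by a power of $n$, so even exact first-order asymptotics would not answer our question. We obtain the needed accuracy by comparing the likelihood locally with a stationary problem for a Poisson process. Reduction to homogeneous cells is familiar from increasing subsequences (Deuschel and Zeitouni, 1995) and random matching (Barthe and Bordenave, 2013). Otto, Palmieri and Wagner (2025) study a related planar variational problem.

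**2. The general framework.** Subscripts on $V$ denote partial derivatives. We write $H_i=\{x;\,x_i=0\}$, $\iota_i$ for the $i$th unit vector, and $\mu$ for Lebesgue measure. The following is assumed throughout.

ASSUMPTION 2.1. *We have $f=\exp(-V)$, where $V$ has bounded continuous derivatives of orders two and three. For some $c>0$, $x_iV_i(x)\ge cx_i^2$ for all $x$ and $i$. The numbers $V_{11}(0),\dots,V_{kk}(0)$ are distinct.*

Thus $|V_i|\asymp|x_i|$ and $f$ has Gaussian tails. On $H_i$ we have $V_i=0$, $V_{ii}\ge c$, and $V_{ij}=0$ for $j\ne i$. Put $V^e=V\circ\tau_e$ and $f^e=\exp(-V^e)$. This is the density of $\tau_e^{-1}X_1$.

Let $\mathscr E$ be a compact neighborhood of $0$ containing no other frame for which $b=0$ and $\exp(A)$ is a signed permutation matrix. It may be large enough to represent every system of axes. Then

$$e\in\mathscr E\ \text{ and }\ V_i^e=0\text{ on }H_i\text{ near }0\text{ for all }i\quad\Longrightarrow\quad e=0. \tag{2.1}$$

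Indeed, $b$ must be the only critical point of $V$, and $\exp(A)$ must diagonalize the Hessian there.

The likelihood is infinite when a coordinate hyperplane passes through an observation. We therefore search a nonrandom grid $\mathscr E_n\subset\mathscr E$, on which the mle exists almost surely (Sager, 1982, Section 2). We require that $\mathscr E_n$ have at most $n^C$ points and come within $o(n^{-1/(4k)})$ of every point of $\mathscr E$.

PROBLEM. Describe a maximizer $\hat e_n$ of $\Lambda_n$ over $\mathscr E_n$.

The solution involves two functions of the frame. For $x\in H_i$, Taylor's formula gives

$$V_i^e(x+t\iota_i)=V_{ii}(x)\{t-s_i(x)\}+O\big(\{|t|+|e|(1+|x|)\}^2\big), \tag{2.2}$$

where
$$s_i(x)=-b_i-\sum_jA_{ij}\{x_j-V_j(x)/V_{ii}(x)\}.$$
So $s_i$ is the displacement of the ridge of $f^e$ from $H_i$. With $S=f^{1-1/k}\prod_l|V_l|^{1/k}$, define

$$K(e)=\frac9{640}\sum_i\int_{H_i}fV_{ii}^2|s_i|^5,\qquad G(e)=\frac1k\sum_{i\ne j}A_{ji}\int S\,\frac{V_j}{V_i}\,d\mu. \tag{2.3}$$

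The integrals converge. We have $s_i(0)=-b_i$ and $\partial_js_i(0)=-A_{ij}\{1-V_{jj}(0)/V_{ii}(0)\}$ for $j\neq i$. Hence the linear map $e\mapsto(s_1,\dots,s_k)$ is injective, even after restriction to a neighborhood of $0$. It follows that $K$ is strictly convex and $K(e)\asymp|e|^5$. Since $G$ is linear, $G-K$ has a unique maximizer $e^*=(A^*,b^*)$.

We next describe the local problem. Let $\Pi$ be a Poisson process of unit rate on $\mathbb R^k$, and let $\Pi^\circ=\Pi-\mu$. A *field* is a random function $u(x)=U(\Pi-x)$, where $U$ is a bounded measurable function of a configuration. Put $\Gamma(u)=EU(\Pi\cup\{0\})-EU(\Pi)$. By Mecke's formula,

$$E\int_Bu\,d\Pi^\circ=\Gamma(u)\mu(B)\quad\text{for every box }B. \tag{2.4}$$

Say that $u$ has *slope* $z$ if $u(x+t\iota_i)-u(x)\le zt$ for all $x$, $i$, $t>0$ and all configurations. Define
$$T(z,\delta)=\sup\{\Gamma(u)-\tfrac12Eu(0)^2;\ u\text{ has slope }z,\ |u|\le\delta\}.$$
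This is nonnegative, nondecreasing and concave in $z$. Consequently

$$|T(z',\delta)-T(z,\delta)|\le T(z,\delta)\,|z'/z-1|. \tag{2.5}$$

The next two lemmas are proved in the Appendix.

LEMMA 2.2. *Let $B$ be a box with sides $R_i$, and let $\psi$ be continuously differentiable on $B$ with all $\partial_i\psi\ge0$. Put*
$$\bar z=\prod_i\Big\{\frac1{\mu(B)}\int_B\partial_i\psi\,d\mu+\frac{2\delta}{R_i}\Big\}^{1/k}.$$
*Then*
$$E\sup_v\Big\{\int_Bv\,d\Pi^\circ-\tfrac12\int_Bv^2\,d\mu\Big\}\le\mu(B)\,T(\bar z,\delta),$$
*where $v$ ranges over functions with $|v|\le\delta$ and $v-\psi$ nonincreasing in each coordinate.*

LEMMA 2.3. (a) *$T(z,\delta)\le Cz$ if $k\ge3$, and $T(z,\delta)\le Cz\log^{3/4}(2+\delta/z)$ if $k=2$.*

(b) *There are positive numbers $\beta_n$, depending only on $n$ and $k$, such that for all fixed $c,c',q>0$,*
$$T(cn^{-1/k},\,c'n^{-1/(2k)}\log^qn)\sim c\beta_nn^{-1/k}.$$
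*If $k\ge3$, then $\beta_n$ does not depend on $n$. If $k=2$, then $\beta_n\asymp\log^{3/4}n$.*

The scale of the bias will be $\theta_n=(\beta_nn^{-1/k})^{1/4}$.

**3. Expansion of the likelihood and bias of the mle.** We write $a\lesssim b$ for $a\le Cb\log^Cn$, and $a=\tilde O(b)$ for $|a|\lesssim b$. A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-\nu})$ for any prescribed $\nu$. Constant factors may depend on $\nu$, but powers of $\log n$ do not. All bounds are uniform in the nonrandom frame $e$, and $n$ is large. Arguments within an orthant are given for the positive one. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\varepsilon,\ \sigma$ | $n^{-1/k}$ and $\max(\lvert e\rvert,\varepsilon^{1/4})$ |
| $\alpha,\ \ell,\ \zeta$ | $1/(2k+1)$, $\sigma^{1-\alpha}$ and $\sigma^{5+\alpha}$ |
| $Q$ | the cube $[-\log n,\log n]^k$ |
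| $B_y$ | the window $y+[-\ell,\ell]^k$ |
| $F^e,\ F_n$ | the law and the empirical measure of the $\tau_e^{-1}X_j$ |
| $\xi$ | $F_n-F^e$ |
| $\phi(v)$ | $\exp(v)-1-v$ |
| $z^e$ | $\varepsilon(f^e)^{-1/k}\prod_i\lvert V_i^e\rvert^{1/k}$ |
| $\delta^e$ | $\varepsilon^{1/2}(f^e)^{-1/(2k)}\log^qn$, with $q$ a large constant |
| $W_n(e)$ | $\int_{\{f^e\ge\varepsilon\}}f^e\,T(z^e,\delta^e)\,d\mu$ |

Except in Lemmas 3.2 and 3.5, we suppose that $|e|\le\varepsilon^{1/6}$. Then

$$n^{-1/2}\le\varepsilon\le\sigma^4,\qquad \max\{\varepsilon\ell^{1+1/k},\ \varepsilon\ell^2,\ \varepsilon^{3/2}/\ell,\ \varepsilon^2/\ell^2,\ \varepsilon\sigma^{5/4}\}\le\zeta. \tag{3.1}$$

Call $y$ *regular* if $\min|y_i|\ge3\ell$ and $f^e(y)\ge\sigma^3$. The window $B_y$ then lies in one orthant of $Q$.

Let $E^\circ$ denote expectation when the sample size is made Poisson with mean $n$, the divisor in $F_n$ remaining $n$. Suppose that $Z$ depends only on the points in a set $D$, and changes by at most $d$ when a point is added. Put $N=nF^e(D)$. For the Poisson sample, Wu (2000, Proposition 3.1) gives

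$$P(|Z-E^\circ Z|\ge dt)\le2\exp\{-\tfrac t2\log(1+t/N)\}. \tag{3.2}$$

In the usual coupling, the two samples differ w.o.p. in $\tilde O(N^{1/2}+1)$ points of $D$. So for the actual sample, w.o.p.,

$$|Z-E^\circ Z|\lesssim d(N^{1/2}+1). \tag{3.3}$$

Also, w.o.p. every observation lies in $Q$, at distance at least $n^{-C}$ from the $H_i$. An orthounimodal density is at most $1/\prod|x_i|$, and the mle takes its positive values at the observations. Hence w.o.p. $\hat g$ vanishes off $Q$ and is bounded by a power of $n$.

We need six lemmas, which are proved in the Appendix.

LEMMA 3.1. *Let $w=C\sigma\log n$, with $C$ large.*

(a) *On $Q$, moving a coordinate with $|x_i|\ge w$ any part of the way to zero does not decrease $f^e$.*

(b) *There is an orthounimodal $h$ on $Q$ with $\int_Qh=\int_Qf^e$, such that $\int_Q\psi f^e\le\int_Q\psi h$ for every bounded orthounimodal $\psi$. It satisfies $|\log(h/f^e)|\lesssim\sigma^2$, and $h=f^e$ where $\min|x_i|>w$.*

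(c) *Both $\int_Qf^e\log(f^e/h)$ and $\int_Q(f^e\log f^e-h\log h)$ equal $K(e)+\tilde O(\sigma^6)$.*

LEMMA 3.2. *Let $f^e\le c$ on a box $B$, where $c\mu(B)\le n^C$. Then w.o.p., for all lower sets and all upper sets $D$ of $B$,*
$$|\xi(D)|\lesssim\varepsilon\{c\mu(D)\}^{1-1/k}+1/n.$$
*The same holds for an independently thinned sample, with the thinned density in place of $f^e$.*

LEMMA 3.3. *Let $B$ be a box in one orthant of $Q$ on which $\log h$ oscillates by at most $\Delta\le1$. Put $m=\mu(B)\sup_Bf^e$. Then w.o.p., for all $v$ with $|v|\le\log^3n$ and $v+\log h$ orthounimodal,*
$$\int_Bv\,d\xi-\int_Bh\,\phi(v)\,d\mu\lesssim\Delta\varepsilon m^{1-1/k}+\varepsilon^2m^{1-2/k}+1/n.$$

LEMMA 3.4. *If $q$ is large enough, then w.o.p. $|\log(\hat g/f^e)|\le\delta^e(y)$ on $B_y$ for every regular $y$.*

LEMMA 3.5. *For each $e\in\mathscr E$, w.o.p. $\Lambda_n(e)\le-c|e|^5+\tilde O(\varepsilon)$.*

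LEMMA 3.6. *Uniformly for $|e|\le\varepsilon^{1/6}$, $W_n(e)-W_n(0)=\theta_n^4\{G(e)+o(\sigma)\}$.*

The main step is the following separation of the two effects described in the Introduction.

THEOREM 3.7. *Under Assumption 2.1, for each $|e|\le\varepsilon^{1/6}$, w.o.p.*
$$\Lambda_n(e)=W_n(e)-K(e)+\tilde O(\sigma^{5+\alpha}).$$

PROOF. For a regular $y$, abbreviate $z=z^e(y)$, $\delta=\delta^e(y)$ and $a_i=V_i^e(y)$. Since $|V_i^e-V_i|\lesssim\sigma$ on $Q$, we have $a_i\asymp y_i$. Put
$$\eta(y)=(\log n)^{q'}(\ell^2+\delta/\ell)/\min|y_i|,$$
where $q'$ is a large constant chosen after $q$. The definitions, Lemma 2.3(a) and (3.1) give

$$\delta\lesssim\sigma^{5/4},\quad f^e\delta^2\lesssim\varepsilon,\quad f^e\delta^3\lesssim\varepsilon^{3/2},\quad\int_{\rm regular}f^e\,T(z,\delta)\,\eta\,dy\lesssim\zeta. \tag{3.4}$$

Here we used that $f^e$ is bounded and $1-3/(2k)>0$. The irregular points contribute $\tilde O(\varepsilon\ell^{1+1/k}+\varepsilon\sigma^{3/2})=\tilde O(\zeta)$ to $W_n(e)$.

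On a regular window we have $p_-\le f^e\le p_+$, where
$$p_\pm(x)=(1\pm C\ell^2)f^e(y)\exp\{-a\cdot(x-y)\},\qquad\int_{B_y}p_\pm=(2\ell)^kf^e(y)\{1+\tilde O(\ell^2)\}.$$
Put $z_\pm=z(1\pm C\ell^2)^{-1/k}$, and define $\Psi_\pm$ by
$$\Psi_\pm(x)_i=[1-\exp\{-a_i(x_i-y_i)\}]/z_\pm.$$
This map preserves the coordinatewise order and has Jacobian $np_\pm$. It therefore carries a Poisson process of intensity $np_\pm$ on $B_y$ to one of unit rate on a box. The sides of that box are at least $2\ell a_i/z_\pm$.

*Upper bound.* On $Q$ let $g=\max(\hat g,h/n)$ and $v=\log(g/h)$. Then w.o.p. $|v|\le\log^3n$ and $\int_Q(g-h)\le2/n$. Write
$$J(D)=\int_{D\cap Q}v\,d\xi-\int_{D\cap Q}h\,\phi(v)\,d\mu.$$
Apply Lemma 3.1(b) with $\psi=\log g$, and use $hv=g-h-h\phi(v)$. This gives
$$\Lambda_n(e)\le\int_Q\log(h/f^e)\,d\xi+\int_Q(h\log h-f^e\log f^e)\,d\mu+J(Q)+2/n.$$
The first integral is $\tilde O(\sigma^2n^{-1/2})$ by (3.3). The second is $-K(e)+\tilde O(\sigma^6)$. Moreover,

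$$J(Q)=(2\ell)^{-k}\int J(B_y)\,dy. \tag{3.5}$$

It suffices to bound $J(B_y)$ w.o.p. for each $y$ separately. For $J(B_y)\lesssim1$ in any case, and the inequalities of Fubini and Markov show that the exceptional $y$ w.o.p. contribute at most $1/n$.

CASE 1: $y$ is regular. By Lemma 3.4 and (3.4), $J(B_y)\le Z_y+\tilde O(\ell^k\zeta)$. Here $Z_y$ is the supremum of
$$\int_{B_y}v'\,d\xi-\tfrac12\int_{B_y}v'^2f^e\,d\mu$$
over all $v'$ with $|v'|\le\delta$ and $v'-V^e$ nonincreasing. By (3.3) and (3.1), $Z_y=E^\circ Z_y+\tilde O(\ell^k\zeta)$.

Raise the Poisson intensity from $nf^e$ to $np_+$. This adds independent centered noise to the linear term, so by Jensen's inequality it does not lower the expected supremum. Replacing $f^e$ by $p_+$ in the quadratic term costs $\tilde O(\ell^{k+2}\varepsilon)$.

Now apply Lemma 2.2 on $\Psi_+(B_y)$, with $\psi=V^e\circ\Psi_+^{-1}$. The mean of $\partial_i\psi$ is the $p_+$-weighted mean over $B_y$ of
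$$z_+\,V_i^e(x)\exp\{a_i(x_i-y_i)\}/a_i.$$
Terms linear in $x-y$ cancel by symmetry, so this mean is $z_+\{1+\tilde O(\ell^2/a_i)\}$. The term $2\delta/R_i$ is at most $z_+\delta/(\ell a_i)$. Thus $\bar z\le z(1+\eta)$, and (2.5) yields
$$(2\ell)^{-k}J(B_y)\le f^e(y)\,T(z,\delta)(1+2\eta)+\tilde O(\zeta).$$
By (3.4), the regular points contribute at most $W_n(e)+\tilde O(\zeta)$ to (3.5).

CASE 2: $f^e(y)<\sigma^3$. Split $B_y\cap Q$ among the orthants. Lemma 3.3 applies with $\Delta\lesssim\ell$ and $m\le C\sigma^3\ell^k$. It gives
$$\ell^{-k}J(B_y)\lesssim\varepsilon\sigma^{3/2}+\varepsilon^2/\ell^2\lesssim\zeta.$$

CASE 3: $|y_i|<3\ell$ for some $i$. Split $B_y\cap Q$ into $O(\ell^{1-k})$ boxes, each in one orthant, with $i$th side at most $2\ell$ and other sides at most $\ell^2$. Since $|V_i^e|\lesssim\ell$ there, each box has $\Delta\lesssim\ell^2$ and $m\le C\ell^{2k-1}$. Put $\rho=\varepsilon\ell^{-2+1/k}$, which is at most $\ell^2$. Lemma 3.3 gives
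$$\ell^{-k}J(B_y)\lesssim\ell^2\rho+\rho^2+\rho^k\lesssim\varepsilon\ell^{1/k}.$$
The points $y$ of this kind whose windows meet $Q$ have total volume $\tilde O(\ell)$. They therefore contribute $\tilde O(\zeta)$. This proves the upper bound.

*Lower bound.* Consider the functions $v$ which vanish off the regular windows, satisfy $|v|\le C\delta^e$, and make $h\exp(v)$ orthounimodal on $Q$. Let $Z$ be the supremum over them of
$$\int v\,d\xi-\tfrac12\int v^2f^e\,d\mu.$$
Normalize $h\exp(v)$ to a density and use it as a competitor to $\hat g$. Since $\log t\le t-1$, Lemma 3.1, (3.3) and (3.4) give
$$\Lambda_n(e)\ge Z-K(e)-\tilde O(\zeta).$$
Also $Z=E^\circ Z+\tilde O(\sigma^{5/4}n^{-1/2})$ by (3.3). It remains to show that $E^\circ Z\ge W_n(e)-\tilde O(\zeta)$.

For each regular $y$ choose a field $u_y$ which attains $T(z,\delta)$ to within $1/n$. The choice can be made measurably by rounding $z$ and $\delta$ down slightly to rationals. Using independent uniform marks, thin the Poisson sample on $B_y$ to intensity $np_-$. Map the retained points by $\Psi_-$, and complete them outside $\Psi_-(B_y)$ by an independent process of unit rate. Evaluate $u_y$ on this configuration, and set $v_y=u_y\circ\Psi_-$ on $B_y$.

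The discarded points are independent of $v_y$. Hence (2.4) gives

$$E^\circ\Big\{\int_{B_y}v_y\,d\xi-\tfrac12\int_{B_y}v_y^2f^e\,d\mu\Big\}\ge(2\ell)^k\{f^e(y)T(z,\delta)-\tilde O(\zeta)\}. \tag{3.6}$$

Let $\gamma(y)=\max\{1-\eta(y),0\}$ for regular $y$, and $\gamma(y)=0$ otherwise. Define
$$v(x)=(2\ell)^{-k}\int_{B_x}\gamma(y)v_y(x)\,dy.$$

We check that $v$ is admissible. Only monotonicity needs proof, and only near points $x$ whose windows meet $\{\gamma>0\}$. Since $z\le z_-$, the rate of increase of $v_y$ in direction $i$ is at most
$$V_i^e(y)\exp\{-V_i^e(y)(x_i-y_i)\}.$$
The mean of this over $y\in B_x$ is $V_i^e(x)+\tilde O(\ell^2)$, again by symmetry. Moving the window $B_x$ adds at most $C\delta^e(x)/\ell$ to the rate of increase of $v$. So for small $t>0$,
$$t^{-1}\{v(x+t\iota_i)-v(x)\}\le\gamma^*\{V_i^e(x)+\tilde O(\ell^2)\}+C\delta^e(x)/\ell+O(t),$$
where $\gamma^*$ is the supremum of $\gamma$ over $B_x\cup B_{x+t\iota_i}$.

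Now $V_i^e(x)\ge cx_i$, and
$$1-\gamma^*\ge c(\log n)^{q'}\{\ell^2+\delta^e(x)/\ell\}/x_i.$$
For large $q'$ the preceding bound is therefore at most $V_i^e(x)+O(t)$. Thus $v-V^e$ is nonincreasing there. Since $h=f^e$ near the support of $v$, the function $h\exp(v)$ is orthounimodal.

By convexity,
$$v(x)^2\le(2\ell)^{-k}\int_{B_x}\gamma(y)v_y(x)^2\,dy.$$
Integrating (3.6) against $\gamma$ and using (3.4) now gives
$$E^\circ Z\ge\int\gamma f^e\,T(z^e,\delta^e)\,d\mu-\tilde O(\zeta)=W_n(e)-\tilde O(\zeta).\qquad\square$$

We can now solve the problem of Section 2.

THEOREM 3.8. *Let Assumption 2.1 hold, and let the grids $\mathscr E_n$ be as in Section 2. Then, for any choice of maximizers,*
$$\hat e_n/\theta_n\to e^*=\arg\max\{G(e)-K(e)\}\quad\text{a.s.}$$
*Here $\theta_n$ is a positive constant times $n^{-1/(4k)}$ if $k\ge3$, and $\theta_n\asymp n^{-1/8}(\log n)^{3/16}$ if $k=2$. If $G\not\equiv0$, then $A^*\ne0$. If $G\equiv0$, then $e^*=0$.*

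PROOF. The grids have polynomial size. By the Borel–Cantelli lemma, Lemma 3.5 and Theorem 3.7 almost surely hold for all large $n$, simultaneously at all the frames of $\mathscr E_n\cup\{0\}$ to which they apply.

At the grid point nearest $0$, Theorem 3.7 gives $\Lambda_n\ge-\varepsilon$. Lemma 3.5 then shows that $|\hat e_n|^5\lesssim\varepsilon$. Hence $|\hat e_n|\le\varepsilon^{1/6}$ eventually.

On that part of the grid $\sigma\le C\max(|e|,\theta_n)$. Theorem 3.7 and Lemma 3.6 give, uniformly in $u=e/\theta_n$,

$$\theta_n^{-5}\{\Lambda_n(e)-W_n(0)\}=G(u)-K(u)+o(1+|u|^5). \tag{3.7}$$

Since $K(u)\ge c|u|^5$, the maximizers $\hat e_n/\theta_n$ are bounded. The rescaled grids become dense, so every limit point maximizes $G-K$ and equals $e^*$.

If $G\not\equiv0$, the maximum is positive, because $G$ is linear and $K$ is of fifth degree. Then $G(e^*)>0$, which forces $A^*\ne0$. If $G\equiv0$, the maximizer is $0$. □

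COROLLARY 3.9. *Under the same conditions, if $G\not\equiv0$, the likelihood ratio statistic for the true frame satisfies*
$$2n\{\Lambda_n(\hat e_n)-\Lambda_n(0)\}\sim8K(e^*)\,n\theta_n^5\to\infty\quad\text{a.s.}$$

PROOF. Differentiating along the ray through $e^*$ gives $G(e^*)=5K(e^*)$. Apply (3.7) at $\hat e_n$ and at $0$. □

Thus, when $G\not\equiv0$, a likelihood confidence region with a chi-square cutoff almost surely excludes the true frame for all large $n$. Knowing the mode does not remove the bias. The same proof applies with $b=0$ throughout, and $G$ does not involve $b$.

**4. Examples.** The first two examples show that the bias is the usual state of affairs. The third marks a limit of our result. The last shows that the slow rate belongs to the method rather than to the problem.

EXAMPLE 4.1. Independent skewed coordinates. Let $v'(0)=0$ and $v''(t)=2-\tanh t$. Let $V(x)=\sum v(\lambda_ix_i)+\text{const}$, with distinct $\lambda_i>0$. Assumption 2.1 holds. Put
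$$m_j=\int\exp\{-(1-1/k)v\}\,|v'|^{1/k}(v')^j\,dt.$$
Then, for a positive constant $c$,
$$G(e)=c\,m_1m_{-1}\sum_{i<j}A_{ji}(\lambda_j/\lambda_i-\lambda_i/\lambda_j).$$

Let $a_-(u)$ and $a_+(u)$ be the values of $|v'|$ at the left and right solutions of $v=u$. Since $d(a_\pm^2/2)/du=v''$ and $v''$ decreases, we have $a_->a_+$. Substituting $u=v(t)$ shows that $m_1$ and $m_{-1}$ are positively weighted integrals of $a_+^{1/k}-a_-^{1/k}$ and $a_+^{1/k-2}-a_-^{1/k-2}$, respectively. Hence $m_1<0<m_{-1}$, and $G\not\equiv0$.

In the plane, with $\lambda_2>\lambda_1$, the maximum likelihood axes are therefore eventually always turned clockwise, through an angle of exact order $n^{-1/8}(\log n)^{3/16}$. For this density the sample principal axes have error $O_P(n^{-1/2})$.

EXAMPLE 4.2. The generic density. Measure the distance between two densities satisfying Assumption 2.1 by the uniform distance between the Hessians of their logarithms. Convergence in this metric changes $V_i$ by $o(1)|x_i|$. By dominated convergence, the set on which $G\not\equiv0$ is open.

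It is also dense. The coefficient of $A_{21}$ in $G$ is $k^{-1}\int I$, where $I=S(V_2/V_1-V_1/V_2)$. Suppose that it vanishes. Replace $V$ by $V+t\psi$, where $\psi$ is smooth with compact support in the open positive orthant. For small $t$ this preserves Assumption 2.1, and normalization only multiplies $G$ by a positive constant.

The derivative of $\int I$ at $t=0$ is $\int\psi\mathscr D$, where
$$\mathscr D=\partial I/\partial V-\sum_l\partial_l(\partial I/\partial V_l).$$
Let $x_1\downarrow0$ with the other coordinates fixed and positive. The term with $l=1$ is asymptotic to a negative multiple of $V_1^{1/k-3}$, and all other terms are $O(V_1^{1/k-2})$. So $\mathscr D\not\equiv0$, and a suitable $\psi$ makes $G\not\equiv0$ for all small $t\ne0$.

EXAMPLE 4.3. Mirror symmetry. If $f$ is even in each coordinate, as a normal density is, the integrands in $G$ are odd and $G\equiv0$. Theorem 3.8 then says only that $\hat e_n=o(\theta_n)$. We have not determined the exact rate in this case.

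EXAMPLE 4.4. Estimating the frame from the ridges. We adapt the kernel estimate of a mode (Parzen, 1962). Let $\kappa$ be a smooth symmetric probability density on the line with compact support, and let $r=(\log n/n)^{1/7}$. Write $x_{-i}$ for $x$ without its $i$th coordinate, and put
$$M_n(e)=\max_i\sup_{t\in\mathbb R^{k-1}}\Big|r^{-2}\int\kappa'(x_i/r)\,1\{x_{-i}\le t\}\,dF_n\Big|.$$
Let $\tilde e_n$ minimize $M_n$ over a nonrandom grid in $\mathscr E$ of polynomial size and mesh $O(r^2)$. We claim that, under Assumption 2.1,
$$\tilde e_n=O((\log n/n)^{2/7})\quad\text{a.s.}$$

To see this, put
$$M(e)=\max_i\sup_t\Big|\int_{H_i\cap\{x_{-i}\le t\}}\partial_if^e\Big|.$$
Integration by parts and Taylor's formula bound the smoothing bias by $O(r^2)$. Bernstein's inequality, with a polynomial net of values of $t$, bounds the random error by $O(\{\log n/(nr^3)\}^{1/2})=O(r^2)$. Thus $M_n-M=O(r^2)$ almost surely, uniformly on the grid.

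On $H_i$, (2.2) gives $\partial_if^e=fV_{ii}s_i+O(|e|^2)$, with an integrable envelope for the remainder. So $M(e)\asymp|e|$ near $0$. Elsewhere on $\mathscr E$, $M$ is continuous and positive by (2.1). The claim follows.

## APPENDIX

PROOF OF LEMMA 2.2. Suppose that the slope bound in direction $i$ is changed to $z_i$ in the definition of $T$. A diagonal map of determinant one shows that the supremum becomes $T((\prod z_i)^{1/k},\delta)$.

Choose a measurable near-maximizer $v(\cdot\,;\Pi)$ in the lemma. This is possible because approximation of monotone functions from above reduces the supremum to a countable family of continuous functions. Extend $v$ by zero outside $B$, and average over translations:

$$u(x)=\mu(B)^{-1}\int v(x-y;\Pi-y)\,dy. \tag{A.1}$$

This is a field with $|u|\le\delta$. Mecke's formula and Jensen's inequality give
$$\mu(B)\Gamma(u)=E\int_Bv\,d\Pi^\circ,\qquad\mu(B)Eu(0)^2\le E\int_Bv^2\,d\mu.$$

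Consider $\mu(B)\{u(x+t\iota_i)-u(x)\}$. Those $y$ for which both arguments of $v$ lie in $B$ contribute at most $t\int_B\partial_i\psi$. Those for which exactly one does have measure at most $2t\mu(B)/R_i$, and their integrand is at most $\delta$. So $u$ has the required slopes. □

PROOF OF LEMMA 2.3. Let $\omega(N)=E\sup_D\Pi^\circ(D)$, where $D$ ranges over the lower sets of a box of volume $N$. It does not depend on the shape of the box. We use the known bounds

$$\omega(N)\le CN^{1-1/k}\ \ (k\ge3),\qquad\omega(N)\asymp N^{1/2}\log^{3/4}N\ \ (k=2,\ N\ge2). \tag{A.2}$$

The first follows from the bracketing entropy of lower layers (Dudley, 1984). The second is the up-right matching theorem of Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989), restated by Hall's theorem and Poissonization. Also $0<\omega(N)\le N$.

(a) Let $u$ be admissible, and put $R=\delta/z$. On $[0,R]^k$ the function $u-z\sum x_i$ is nonincreasing, with values in a fixed interval of length $(k+2)\delta$. Integrating over its level sets and using (2.4) gives
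$$\Gamma(u)R^k\le(k+2)\,\delta\,\omega(R^k).$$
Now use (A.2).

(b) Apply (A.1) to $v=zR1_D$, where $D$ is a nearly optimal lower set of $[0,R]^k$. This $v$ increases only across the lower faces of the cube, so the resulting field has slope $z$. Hence

$$T(z,\delta)/z\ge R^{1-k}\omega(R^k)-zR^2/2\qquad(zR\le\delta). \tag{A.3}$$

Suppose first that $k\ge3$. The ratio $T(z,\delta)/z$ is the supremum of $\Gamma(u)-\frac z2Eu(0)^2$ over fields of slope $1$ bounded by $\delta/z$. As $z\to0$ and $\delta/z\to\infty$, it converges to the supremum of $\Gamma$ over all fields of slope $1$. This limit is finite by (a) and positive by (A.3). We take it as $\beta_n$.

Now let $k=2$. Put
$$\bar\omega(N)=\sup_{N'\le N}\omega(N')/\sqrt{N'},\qquad\beta_n=\bar\omega(n^{1/2}).$$
Then $\beta_n\asymp\log^{3/4}n$. For the values of $z$ and $\delta$ in the lemma, (A.3) with $R\le n^{1/4}$ gives $T/z\ge\beta_n-c/2$.

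For the reverse inequality put $\rho=\delta/z$ and $R=\rho\log n$. If $u$ is admissible, then $\psi=x_1+x_2-u/z$ is nondecreasing and within $\rho$ of $x_1+x_2$. Working in $[0,R]^2$, we have
$$\Gamma(u)R^2/z=\int_{-\rho}^{2R+\rho}E\,\Pi^\circ\{\psi\le t\}\,dt.$$
For $t\le R$, the set $\{\psi\le t\}$ is a lower set of a fixed square of side $\min(t+\rho,R)$. For $t>R$, it is the union of a fixed set and a lower set of the square of side $\min(2R-t+\rho,R)$ at the opposite corner. The integral is therefore at most $\bar\omega(R^2)(R+\rho)^2$. Thus $T/z\le\{1+o(1)\}\bar\omega(R^2)$.

Only $O(\log\log n)$ doublings separate $n^{1/2}$ from $R^2$. So it suffices to prove

$$\bar\omega(2N)\le\bar\omega(N)+C\log^{1/2}N\qquad(N\ge2). \tag{A.4}$$

Let $D$ be a lower set of $[0,2]\times[0,N]$, and let $j$ be the integer part of its height at $x_1=1$. Then $D$ is the disjoint union of $[0,1]\times[0,j)$, a lower set of $[0,1]\times[j,N]$, and a lower set of $(1,2]\times[0,\min(j+1,N)]$. For fixed $j$, the expected supremum of $\Pi^\circ$ over such unions is at most
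$$\bar\omega(N)\{(N-j)^{1/2}+(j+1)^{1/2}\}\le\bar\omega(N)(2N+2)^{1/2}.$$
By (3.2), taking the maximum over $j$ adds $O((N\log N)^{1/2})$. Applying this to each volume between $N$ and $2N$ proves (A.4). □

PROOF OF LEMMA 3.1. On the positive orthant of $Q$ we have $V_i^e\ge cx_i-C\sigma\log n$. Integration gives (a).

We isotonize one coordinate at a time, as in Chernozhukov, Fernández-Val and Galichon (2009). Let $P_i$ replace a function, on each segment of the orthant parallel to $\iota_i$, by its nonincreasing isotonic regression. This operator preserves order and integrals, and is a contraction in the uniform norm. It satisfies $\int\psi g\le\int\psi P_ig$ for nonincreasing $\psi$, with equality if $\psi$ is a function of $P_ig$ (Barlow, Bartholomew, Bremner and Brunk, 1972).

Set $h_0=f^e$, $h_i=P_ih_{i-1}$ and $h=h_k$. Because $P_j$ preserves order, it preserves both monotonicity and property (a) in every other coordinate. So $h$ is orthounimodal. By (a), $P_i$ changes $h_{i-1}$ only where $x_i\le w$, and there it is the isotonic regression on $[0,w]$. Since $\log f^e$ oscillates by $O(w^2)$ on such a segment, induction gives $|\log(h_i/f^e)|\le Cw^2$. This proves (b).

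The two quantities in (c) equal
$$\int f^e\phi(\log(h/f^e))\quad\text{and}\quad\sum_i\int h_{i-1}\,\phi(\log(h_i/h_{i-1})).$$
Points with two coordinates at most $w$ have total volume $\tilde O(\sigma^2)$, and contribute $\tilde O(\sigma^6)$. Where only $x_i\le w$, we have $h_{i-1}=f^e$ and $h=h_i=P_if^e$. Both quantities are therefore
$$\tfrac12\sum_i\int_Q(f^e-P_if^e)^2/f^e\,d\mu+\tilde O(\sigma^6).$$

For $x\in H_i\cap Q$ and $|t|\le w$, (2.2) gives
$$f^e(x+t\iota_i)=\text{const}-\tfrac12f(x)V_{ii}(x)(t-s_i)^2+\tilde O(\sigma^3f(x)).$$
The parabola violates monotonicity on only one side of $0$. For $s>0$, the nonincreasing regression of $-(t-s)^2$ equals $-s^2/4$ on $[0,3s/2]$, and leaves the function unchanged beyond. Its integrated squared residual is
$$s^5\int_{-1}^{1/2}(t^2-\tfrac14)^2\,dt=\tfrac9{80}s^5.$$
Multiplying by $\frac18fV_{ii}^2$ and integrating over $H_i$ proves (c). □

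PROOF OF LEMMA 3.2. Fix a sub-box $B'$. Raising the Poisson intensity to $nc$ and using Jensen's inequality, we get
$$E^\circ\sup_D\{\pm\xi(D\cap B')\}\le\omega(nc\mu(B'))/n.$$
Complementation and reflection deal with the minus sign and with upper sets. By (A.2) and (3.3), w.o.p.
$$\sup_D|\xi(D\cap B')|\lesssim\varepsilon\{c\mu(B')\}^{1-1/k}+1/n.$$

We localize by a dyadic decomposition, in the spirit of Han, Wang, Chatterjee and Samworth (2019). Scale $B$ to the unit cube. Partition it into products of the intervals $(2^{-j-1},2^{-j}]$, $j<j_0$, and $[0,2^{-j_0}]$. Choose $j_0=O(\log n)$ so that $2^{-j_0}c\mu(B)\le1/n$.

A box $B'$ with a factor $[0,2^{-j_0}]$ contributes $\tilde O(1/n)$. If a lower set $D$ meets any other box $B'$, it contains the box spanned by $0$ and the lower corner of $B'$, so $\mu(D)\ge\mu(B')$. Sum over the $O(\log^kn)$ boxes. Upper sets follow by reflection, and thinning requires no change in the argument. □

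PROOF OF LEMMA 3.3. Put $c=\sup_Bf^e$ and $\|u\|^2=c\int_Bu^2\,d\mu$. Let $u$ be nonincreasing, with $|u|\le1+\log^3n$. Apply Lemma 3.2 to its level sets, and use Chebyshev's inequality for levels above $1/n$. This gives
$$\Big|\int_Bu\,d\xi\Big|\lesssim\varepsilon m^{1/2-1/k}\int_0^{1+\log^3n}(c\mu\{|u|>t\})^{1/2}\,dt+\frac1n\lesssim\varepsilon m^{1/2-1/k}\|u\|+\frac1n.$$
Take $u=\log h-\inf_B\log h$, and then the same function plus $v$. Subtracting,
$$\int_Bv\,d\xi\lesssim\varepsilon m^{1/2-1/k}(\|v\|+\Delta m^{1/2})+1/n.$$
On the other hand $\phi(v)\ge v^2/(2+\log^3n)$, so $\|v\|^2\lesssim\int_Bh\,\phi(v)$. Maximizing over $\|v\|$ proves the lemma. □

PROOF OF LEMMA 3.4. We use the characterization of the mle in Sager (1982, (3.2)). In each orthant, $F_n(D)\le\int_D\hat g$ for lower sets $D$, with equality for the upper level sets of $\hat g$.

Let $x$ lie in a regular window. Put $t=\hat g(x)$, $\mathbf 1=(1,\dots,1)$ and $r=\varepsilon^{1/2}f^e(x)^{-1/(2k)}$. Note that $r=o(\ell)$.

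For the upper bound we may suppose $t>0$. Let $B=\{x'\in Q;\,x'\ge x-r\mathbf 1\}$ and $D=B\cap\{\hat g\ge t\}$. The characterization gives $F_n(D)\ge t\mu(D)$. Now $D$ is a lower set of $B$ with $\mu(D)\ge r^k$, and $f^e\le f^e(x-r\mathbf 1)$ on $B$ by Lemma 3.1(a). Lemma 3.2 therefore gives
$$t\le f^e(x-r\mathbf 1)\{1+\tilde O(r)\}.$$

For the lower bound let $B=[0,x+r\mathbf 1]$ and $D=B\cap\{\hat g\le t\}$. Then $F_n(D)\le t\mu(D)$, and $D$ is an upper set of $B$ with $\mu(D)\ge r^k$. By Lemma 3.1(a), we may thin the sample on $B$ to the constant density $f^e(x+r\mathbf 1)$. Lemma 3.2 then gives
$$t\ge f^e(x+r\mathbf 1)\{1-\tilde O(r)\}.$$

Thus $|\log(\hat g/f^e)(x)|\lesssim r$. A union bound over a grid of mesh $1/n$, together with the monotonicity of $\hat g$, makes this uniform in $x$. □

PROOF OF LEMMA 3.5. Put $g=\hat g+1/n$ on $Q$. Then w.o.p. $|\log g|\lesssim1$. Lemma 3.2, applied to level sets, and (3.3) give $\int_Q\log(g/f^e)\,d\xi\lesssim\varepsilon$. Since $\log t\le2(\sqrt t-1)$,
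$$\Lambda_n(e)\le-\int_Q(\sqrt{f^e}-\sqrt g)^2\,d\mu+\tilde O(\varepsilon)\le-d(e)^2+\tilde O(\varepsilon).$$
Here $d(e)$ is the distance in $L^2([-1,1]^k)$ from $\sqrt{f^e}$ to the orthounimodal functions. It is continuous in $e$, and by (2.1) it is positive on $\mathscr E\setminus\{0\}$.

For small $e$, use (2.2) on the segments $|t|\le C|e|$ through $x\in H_i\cap[-1,1]^k$. The parabola calculation in the proof of Lemma 3.1 shows that the squared distance on each segment is at least $c|s_i(x)|^5-C|e|^6$. Integrate over $x$ and sum over $i$. The injectivity of $e\mapsto(s_i)$ gives $d(e)^2\ge c|e|^5$. □

PROOF OF LEMMA 3.6. The substitution $x=\tau_ey$ gives
$$W_n(e)=\int_{\{f\ge\varepsilon\}}f\,T(z_A,\delta^0)\,dx,\qquad z_A=\varepsilon f^{-1/k}\prod_i|(\exp(-A)\nabla V)_i|^{1/k}.$$
By Lemma 2.3(a), the region $\min|x_i|\le\ell$ contributes $\tilde O(\varepsilon\ell^{1+1/k})=o(\theta_n^4\sigma)$, both at $e$ and at $0$.

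On the rest of the domain,
$$|z_A/z_0-1|\le C|e||x|/\min|x_i|,\qquad T(z_0,\delta^0)\le C\beta_nz_0.$$
By (2.5), the difference of the two integrands, divided by $\theta_n^4\sigma$, is dominated by $CS(x)|x|/\min|x_i|$. This function is integrable.

Take any sequence of frames along which $e/\sigma$ converges to some $(\bar A,\bar b)$, and fix $x$ off the hyperplanes. By Lemma 2.3(b), the concave functions
$$c\mapsto T(c\varepsilon,\delta^0(x))/\theta_n^4$$
converge pointwise to the identity. Their difference quotients, at points tending to a fixed $c>0$, therefore tend to one. Also
$$\frac{z_A/z_0-1}{\sigma}\to\frac1k\sum_{i\ne j}\bar A_{ji}\frac{V_j}{V_i},\qquad fz_0=\varepsilon S.$$
Dominated convergence gives $\{W_n(e)-W_n(0)\}/(\theta_n^4\sigma)\to G(\bar A,\bar b)$. Since $e/\sigma$ is bounded, every sequence has such a subsequence, and the lemma follows. □
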